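# STRETCHING THE SAMPLE: OPTIMAL REGULARIZATION WITHOUT A NOISE MODEL

Claude

*Autonomous unpublished manuscript*

This paper determines how well shrinkage estimators of $p$ means can be tuned when each mean is measured $n$ times and the noise distribution is unknown and differs across units. Stein's unbiased risk estimate requires normality, while cross-validation evaluates the estimator on $n-1$ observations instead of $n$. We introduce the *stretched bootstrap*, a signed resampling estimate of the full-sample risk. Under a fourth-moment condition, its bias is at most $2^{-n}$ times a power of $n$ for every separable shrinkage penalty, convex or not, with any number of regularization parameters. Minimizing it gives regret $2^{-n}+p^{-1/2}$, up to factors logarithmic in this rate, and no method of tuning the lasso or the elastic net does better. About $\log_4p$ observations per unit are therefore necessary and sufficient for the rate $p^{-1/2}$, whereas cross-validation retains regret of order $1/n$. A shape restriction is essential. Against the unrestricted Bayes rule, every procedure has worst-case regret of the same order as the risk of the unregularized estimator.

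## 1. INTRODUCTION

Applied researchers often shrink a large collection of averages, such as teacher, firm, or neighborhood effects. Abadie and Kasy (2019; hereafter AK19) show that a regularization parameter chosen from the data performs asymptotically as well as one chosen by an oracle. Vives-i-Bastida (2023; hereafter V23) studies the same question for estimators with several regularization parameters, such as the elastic net and the cubic net.

Both papers offer two ways to tune. Stein's (1981) unbiased risk estimate, or *Sure*, targets the estimator that is actually reported, but it assumes normal noise. Cross-validation (CV) needs only fourth moments, but its guarantee concerns the estimator computed with one observation per unit held out (V23, Theorem 4). This leaves a basic question open. Can a researcher who has no model for the noise match the oracle for the full-sample estimator? The difficulty is one of identification. The risk of a nonlinear rule based on $n$ observations involves the joint distribution of $n+1$ observations from a unit, and adding units does not reveal that distribution.

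### 1.1. Contribution

We show that the oracle cannot be matched exactly, but that the unavoidable loss is essentially halved by each additional observation. First, we construct a distribution-free counterpart of *Sure* with exponentially small bias. Second, we use it to find the minimax regret of tuning the lasso and the elastic net, jointly in $n$ and $p$ and up to logarithmic factors. The upper bound holds for every family of monotone shrinkage rules. Third, we prove that no such result is possible without a shape restriction.

### 1.2. Related Work

Earlier work on non-normal noise takes three routes. The first keeps the normal formulas and bounds their error. Fathi et al. (2022) do so for *Sure*. Chen, Deb, and Ignatiadis (2026) do so for nonparametric empirical Bayes. With sub-Gaussian noise, they obtain regret in root mean squared error of order $p^{-1/2}+n^{-1/2}$, up to logarithms, against an oracle that observes normal data. Our oracle instead faces the true noise distribution.

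The second route splits the observations. Ignatiadis et al. (2023) match the Bayes risk for $n-1$ observations under arbitrary noise. Their comparison with the full-sample Bayes risk includes a data-splitting error. Theorem 5 shows that no method can remove such an error.

The third route uses a known non-normal likelihood. The identification problem is classical for binomial data (Robbins, 1956), where Skibinsky (1968) and Li and Yang (2026) show that its cost is exponentially small. Chen and Lei (2025) give a binomial *Sure* whose bias is bounded by $2^{-n}$ times the $n$th difference of the rule. For soft thresholding, that difference can be of order $2^nn^{-3/2}$. Our bias bound is exponentially small for such rules, and it holds without knowledge of the likelihood.

### 1.3. Overview

Section 2 describes the model and defines the stretched bootstrap. Section 3 bounds its bias and regret. Section 4 gives lower bounds for all tuning methods and for CV. Section 5 treats the unrestricted oracle, and Section 6 concludes. The Appendix contains the proofs, which do not rely on the theorems of AK19 or V23.

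## 2. SETUP

The distributions $P_1,\dots,P_p$ are independent draws from an unknown law $\pi$. Given $P_i$, we observe $n\ge2$ independent draws $x_{i1},\dots,x_{in}$ from $P_i$, with sample mean $X_i$ and unbiased sample variance $s_i^2$. The mean, variance, and fourth central moment of $P_i$ are $\mu_i$, $\sigma_i^2$, and $\kappa_i^4$. We drop the index $i$ for a generic unit. The only assumption is that $\pi$ belongs to

$$Q_n=\{\pi:\ \mathbb E_\pi[\mu^4]\le1,\ \ \mathbb E_\pi[\kappa^4]\le3n^2\}.$$

This scaling allows both $\mu$ and the standard error of $X$ to be of order one, which is the case in which shrinkage matters. Any law with finite fourth moments lies in $Q_n$ after a change of units, and our procedure does not use the bounds. Throughout, $C$ and $c_0$ are positive absolute constants that may change from line to line.

### 2.1. Shrinkage Rules

We estimate $\mu_i$ by $m(X_i)$.

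**Definition 1.** The class $\mathcal M$ consists of all nondecreasing functions $m:\mathbb R\to\mathbb R$ with $|m(y)|\le|y|$ for all $y$.

Suppose that $m(y)$ minimizes $(y-u)^2+\operatorname{pen}(|u|)$ over $u$ for a nondecreasing penalty. Then $|m(y)|\le|y|$, and adding the optimality inequalities at $y$ and $y'$ gives $(y-y')(m(y)-m(y'))\ge0$. Thus $\mathcal M$ contains the ridge, lasso, elastic net, lava, scad, and pretest estimators. It also contains the cubic net. The elastic net is

$$m_{\rm EN}(y,\boldsymbol\lambda)=\frac{\operatorname{sign}(y)\,(|y|-\lambda_1)_+}{1+\lambda_2},\qquad\boldsymbol\lambda\in[0,\infty]^2,$$

and the lasso is the case $\lambda_2=0$.

### 2.2. Measuring Risk

The compound loss and the integrated risk are

$$L_p(m)=\frac1p\sum_{i=1}^p(m(X_i)-\mu_i)^2,\qquad\bar r_\pi(m)=\mathbb E_\pi[(m(X)-\mu)^2].$$

A tuning method uses the data to select a rule $\hat m$ from a family $\mathcal F\subset\mathcal M$. Its regret is

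$$\operatorname{Reg}_\pi(\hat m)=\mathbb E_\pi[\bar r_\pi(\hat m)]-\inf_{m\in\mathcal F}\bar r_\pi(m).$$

Risk estimation starts from the covariance identity (see Efron, 2004)

$$\mathbb E_P[(m(X)-\mu)^2]=\mathbb E_P[(m(X)-X)^2]+2\operatorname{cov}_P(m(X),X)-\sigma^2/n.\tag{1}$$

The first and last terms on the right have unbiased estimates, so only the covariance remains.

### 2.3. The Stretched Bootstrap

A resample of size $n$ is described by a vector $\boldsymbol c$ of $n$ nonnegative integer counts that sum to $n$. Its mean is $\boldsymbol c\cdot\boldsymbol x/n$, where $\boldsymbol x=(x_1,\dots,x_n)$. Let $k=k(\boldsymbol c)$ be the number of positive counts. Let $\bar x_{\rm in}$ and $\bar x_{\rm out}$ be the unweighted averages of the observations with positive and zero counts, respectively.

**Definition 2.** The stretched bootstrap estimate of $\operatorname{cov}_P(m(X),X)$ is

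$$D(m)=\sum_{\boldsymbol c:\,k<n}\left(-\frac12\right)^{n-k}\binom nk^{-1}(\bar x_{\rm out}-\bar x_{\rm in})\;m\!\left(\frac{\boldsymbol c\cdot\boldsymbol x}{n}\right).\tag{2}$$

Each term holds out some observations and stretches the rest to a sample of size $n$. When $n=2$, the formula reads $D(m)=(x_1-x_2)(m(x_1)-m(x_2))/4$. We measure its bias by

$$\Delta(m,P)=\operatorname{cov}_P(m(X),X)-\mathbb E_P[D(m)].$$

## 3. THEORETICAL RESULTS

Theorem 1 shows that $D$ has exactly minimax bias at every frequency. Theorem 2 passes from sinusoids to all monotone rules. Theorem 3 controls sampling error and gives the oracle inequality.

### 3.1. Minimax Bias

**THEOREM 1** (Exact minimax bias).

(i) *Let $m(y)=\cos(\omega y+\alpha)$ with $\omega>0$. Then*

$$\sup_P\frac{|\Delta(m,P)|}{\sigma}=\inf_{\tilde D}\sup_P\frac{|\operatorname{cov}_P(m(X),X)-\mathbb E_P[\tilde D]|}{\sigma}=2^{1-n},$$

*where $P$ ranges over all distributions with $0<\sigma<\infty$ and $\tilde D$ over all statistics of $x_1,\dots,x_n$.*

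(ii) *For every $P$ with finite variance and all finite $\lambda_1,\lambda_2$,*

$$|\Delta(m_{\rm EN},P)|\le\frac{2^{1-n}}{1+\lambda_2}\left(\frac{\sigma^2}{n}+1.13\sqrt{\lambda_1\sigma^3}\right).$$

The proof writes $2^{n-1}\Delta$, for a complex exponential, as an inner product involving the $n$th power of a unitary operator on $L^2(P)$. Unitarity is the reason that the shape of $P$ plays no role.

To gauge part (ii), set the threshold equal to one standard error. The bias of the resulting risk estimate is then below 3% of $\sigma^2/n$ when $n=10$ and below 0.005% when $n=20$, for every noise distribution. Holding out one observation inflates the variance of $X$ by about 11% and 5% in these two cases.

### 3.2. Arbitrary Penalties

The next result requires neither continuity of the rule nor a density for the noise.

**THEOREM 2** (Bias for monotone rules). *Let $m$ be nondecreasing, with $|m(y)-m_0|\le|y-\mu|+J$ for all $y$ and some constants $m_0$ and $J$. If $\kappa<\infty$, then*

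$$|\Delta(m,P)|\le Cn^42^{-n}\sigma(\kappa+J).$$

Every $m\in\mathcal M$ satisfies the condition with $m_0=0$ and $J=|\mu|$. Like Stein's identity, the theorem also applies to estimators that are not componentwise.

**COROLLARY 1.** *Fix $P_1,\dots,P_p$ with finite fourth moments, and let $\hat{\boldsymbol\mu}:\mathbb R^p\to\mathbb R^p$ be 1-Lipschitz. Let $D_i$ be (2) for unit $i$, applied to $\hat\mu_i$ as a function of $X_i$ with the other means held fixed. Then*

$$\frac1p\sum_i\left[(\hat\mu_i-X_i)^2+2D_i-s_i^2/n\right]$$

*estimates the compound risk $p^{-1}\sum_i\mathbb E[(\hat\mu_i-\mu_i)^2]$ with absolute bias at most $Cn^42^{-n}p^{-1}\sum_i\kappa_i^2$.*

This covers the fitted values of least squares with any convex penalty and any fixed design, including designs with more covariates than observations.

### 3.3. Uniform Risk and Loss Estimation

There is no need to make the bias much smaller than the sampling error. For $p\ge5$, we therefore set

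$$b=\min\{n,\lceil\log_4p\rceil\},\qquad\ell=\lfloor n/b\rfloor.$$

We divide each unit's observations into $b$ blocks of size $\ell$ and a remainder, and define

$$x_j'=\frac bn\,(\text{sum of block }j)+\frac1n\,(\text{sum of the remainder}),\qquad j=1,\dots,b.$$

These values have average $X$. Let $D^*(m)$ be $n/(b\ell)$ times the stretched bootstrap estimate computed from $x_1',\dots,x_b'$, with $b$ in place of $n$. If $b=n$, then $D^*=D$. Our risk estimate is

$$\hat r_p(m)=\frac1p\sum_{i=1}^p\left[(m(X_i)-X_i)^2+2D_i^*(m)-s_i^2/n\right].$$

It evaluates $m$ at no more than $4^b\le4p$ points per unit.

**THEOREM 3** (Oracle inequality). *For all $n\ge2$, $p\ge5$, and $\pi\in Q_n$,*

$$\mathbb E_\pi\left[\sup_{m\in\mathcal M}\big(|\hat r_p(m)-\bar r_\pi(m)|+|L_p(m)-\bar r_\pi(m)|\big)\right]\le Cb^52^{-b}.$$

*Consequently, if $\hat m$ minimizes $\hat r_p$ over any family $\mathcal F\subset\mathcal M$ to within $1/p$, then*

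$$\operatorname{Reg}_\pi(\hat m)\le Cb^52^{-b}\qquad\text{and}\qquad\mathbb E_\pi\Big[L_p(\hat m)-\inf_{m\in\mathcal F}L_p(m)\Big]\le Cb^52^{-b}.$$

The bound does not depend on the number of regularization parameters. One may even take $\mathcal F=\mathcal M$ and let the data choose the penalty.

## 4. COMPARING TUNING METHODS

### 4.1. The Minimax Rate

For ridge, the covariance in (1) has the unbiased estimate $s^2/(n(1+\lambda))$, so two observations per unit identify the oracle. The next theorem shows that no finite number of observations does so for the lasso or the elastic net.

**THEOREM 4** (Lower bounds). *Let $\mathcal F$ be the lasso or the elastic net family. For all $n\ge2$ and $p\ge1$, every tuning method $\hat m$ satisfies:*

(i) $\sup_{\pi\in Q_n}\operatorname{Reg}_\pi(\hat m)\ge c_0n^{-4}2^{-n}$;

(ii) $\sup_{\pi\in Q_n}\operatorname{Reg}_\pi(\hat m)\ge c_0p^{-1/2}$.

*Part (ii) holds even if each $P_i$ is normal with a known, possibly zero, variance.*

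Theorems 3 and 4 together give the main conclusion of the paper.

**COROLLARY 2** (Minimax regret). *For the lasso and the elastic net, and for all $n\ge2$ and $p\ge5$,*

$$c_0\,b^{-4}2^{-b}\ \le\ \inf_{\hat m}\sup_{\pi\in Q_n}\operatorname{Reg}_\pi(\hat m)\ \le\ C\,b^52^{-b},\qquad b=\min\{n,\lceil\log_4p\rceil\}.$$

*In particular, the minimax regret is $p^{-1/2+o(1)}$ as $p\to\infty$ if and only if $n\ge(1-o(1))\log_4p$.*

### 4.2. Cross-Validation

The CV method of AK19 and V23 applies each rule to the mean of the first $n-1$ observations and selects the rule that best predicts the last one. Let $\hat m_{\rm CV}$ be that rule, used on the full sample.

**PROPOSITION 1.** *For the lasso or the elastic net and every $n\ge2$, there is a $\pi\in Q_n$ such that*

$$\liminf_{p\to\infty}\operatorname{Reg}_\pi(\hat m_{\rm CV})\ge c_0/n.$$

To guarantee regret $\varepsilon$ with many units, CV therefore needs at least of order $1/\varepsilon$ observations per unit. The stretched bootstrap needs $(1+o(1))\log_2(1/\varepsilon)$, and no method can improve on that leading term.

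## 5. THE UNRESTRICTED ORACLE

Since Theorem 3 covers all monotone shrinkage rules, one might hope to compete with every function of $X$. This is impossible.

**THEOREM 5** (Necessity of a shape restriction). *For every $n\ge2$, there are laws $\pi_+,\pi_-\in Q_n$ that generate the same distribution of the data and have the following property. For every $p$ and every estimator $\hat{\boldsymbol\mu}$ based on all $np$ observations,*

$$\max_{\pi\in\{\pi_+,\pi_-\}}\left\{\frac1p\sum_{i=1}^p\mathbb E_\pi[(\hat\mu_i-\mu_i)^2]-\inf_{m\ {\rm Borel}}\bar r_\pi(m)\right\}\ge c_0.$$

The unregularized estimator has risk at most $\sqrt3$ on $Q_n$. Against the unrestricted oracle, no empirical Bayes method can therefore improve on its worst-case regret by more than a constant factor, however large $n$ and $p$ are. The construction hides information about $\mu$ in the trailing digits of the observations. Its noise varies irregularly across units, so the theorem says nothing about more restrictive error models.

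## 6. CONCLUSION

A noise model is almost unnecessary for tuning shrinkage estimators. Doing without one costs nothing asymptotically for ridge, about $2^{-n}$ for the lasso and the elastic net, and no more than that for any family of monotone shrinkage rules. For unrestricted rules, the cost does not vanish. Three questions remain open: the exact power of $b$ in Corollary 2, the possibility of faster rates for convex families such as $\mathcal M$, and oracle inequalities for the estimators in Corollary 1.

## APPENDIX

Expectations of suprema are outer expectations where necessary. In Section A.2, in the proof of Lemma 2, and in trigonometric arguments, $\pi$ denotes the usual constant.

### A.1. Lemma 1

A *composition* of $n$ is a sequence $a=(a_1,\dots,a_k)$ of positive integers with sum $n$. Write $X_a=n^{-1}\sum_{j\le k}a_jx_j$. The reflection $R$ below is the one in Grover's (1996) search algorithm. Products of reflections are a known source of Chebyshev polynomials (see Szegedy, 2004).

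**LEMMA 1.** *If $\sigma<\infty$ and $m$ grows at most linearly, then*

$$\Delta(m,P)=\sum_a\left(-\tfrac12\right)^{n-k}\mathbb E_P[(x_1-\mu)m(X_a)],\tag{3}$$

*where the sum is over all compositions of $n$. Moreover, let $z:\mathbb R\to\mathbb C$ be measurable with $|z|=1$. Define operators on $L^2(P)$ by $Rf=2\mathbb E_P[f]-f$ and $Uf=zRf$. Then*

$$\sum_a\left(-\tfrac12\right)^{n-k}\mathbb E_P\Big[(x_1-\mu)\prod_{j\le k}z(x_j)^{a_j}\Big]=2^{1-n}\,\mathbb E_P[(x-\mu)\,U^n1],\tag{4}$$

*and this quantity has modulus at most $2^{1-n}\sigma$.*

**Proof.** A count vector with $k$ positive entries consists of one of $\binom nk$ supports and a composition with $k$ parts. The held-out observations are independent of the resample and have mean $\mu$. Hence

$$\mathbb E_P[D(m)]=-\sum_{a:\,k<n}\left(-\tfrac12\right)^{n-k}\mathbb E_P\Big[\Big(\frac1k\sum_{j\le k}x_j-\mu\Big)m(X_a)\Big].$$

The set of compositions is closed under permutation of the parts, so we may replace $k^{-1}\sum_jx_j$ by $x_1$. The composition $(1,\dots,1)$ contributes $\operatorname{cov}_P(m(X),X)$ to the sum in (3). This proves (3).

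Since $R1=1$, we have $U^n1=(zR)^{n-1}z$. Expand each of these $n-1$ reflections as $2\mathbb E_P-I$. Choosing $2\mathbb E_P$ starts a new part of a composition, and choosing $-I$ lengthens the current part. Therefore

$$U^n1=\sum_a2^{k-1}(-1)^{n-k}z^{a_1}\prod_{j=2}^k\mathbb E_P[z^{a_j}],$$

which gives (4). Both $R$ and multiplication by $z$ are unitary, so $\|U^n1\|=1$. The Cauchy–Schwarz inequality completes the proof. □

### A.2. Proof of Theorem 1

**Part (i).** Lemma 1 with $z(x)=e^{\mathrm i\omega x/n}$ gives $|\Delta(m,P)|\le2^{1-n}\sigma$.

For the lower bound, let $x_j=-\alpha/\omega+d(1-\epsilon_j)$, where $d=\pi n/(2\omega)$ and the $\epsilon_j$ are independent signs with mean $u\in(-1,1)$. Then $m(X)=\prod_j\epsilon_j$, so

$$\operatorname{cov}(m(X),X)=-d(1-u^2)u^{n-1},\qquad\sigma=d\sqrt{1-u^2}.$$

The expectation of any statistic is a polynomial in $u$ of degree at most $n$. If the ratio of bias to $\sigma$ is bounded, then the bias vanishes at $u=\pm1$. Up to sign, it then equals $d(1-u^2)q(u)$ with $q$ monic of degree $n-1$.

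For $u=\cos\phi$, the ratio is $|\sin\phi\,q(\cos\phi)|$. The function $\sin\phi\,q(\cos\phi)$ equals $2^{1-n}\sin n\phi$ plus terms of lower frequency. Multiply its value at $\phi_l=(2l+1)\pi/(2n)$ by $(-1)^l$ and average over $l=0,\dots,2n-1$. The lower frequencies cancel and the average is $2^{1-n}$. So the ratio is at least $2^{1-n}$ at some $\phi_l$.

**Part (ii).** Write $(1+\lambda_2)m_{\rm EN}(y)=y-\chi(y)$, where $\chi$ truncates $y$ to $[-\lambda_1,\lambda_1]$. For $0\le j<n$, the weights $(-1/2)^{n-k}$ of the compositions with $a_1>j$ sum to $(-1/2)^j(1/2)^{n-1-j}$. By (3), the identity function has bias

$$\frac{\sigma^2}{n}\sum_a\left(-\tfrac12\right)^{n-k}a_1=\frac{\sigma^2}{n}\,2^{1-n}\sum_{j=0}^{n-1}(-1)^j,$$

which is at most $2^{1-n}\sigma^2/n$ in absolute value.

Also by (3), $\Delta(m,P)=\int m\,d\nu$ for a finite signed measure $\nu$ with total mass zero and a finite first absolute moment. Take $z(x)=e^{\mathrm i\omega(x-\mu)/n}$. Unitarity gives $\|U^n1-1\|\le n\|z-1\|\le|\omega|\sigma$, so (4) yields

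$$|\hat\nu(\omega)|\le2^{1-n}\sigma\min\{1,|\omega|\sigma\}.$$

The function $F(v)=\nu((v,\infty))$ is bounded and integrable, with Fourier transform $\hat\nu(\omega)/(\mathrm i\omega)$. By Plancherel's theorem,

$$\int F^2\le\frac{4^{1-n}\sigma^2}{2\pi}\int\min\{\omega^{-2},\sigma^2\}\,d\omega=4^{1-n}\,\frac{2\sigma^3}{\pi}.$$

Since $\Delta(\chi,P)=\int_{-\lambda_1}^{\lambda_1}F$, the Cauchy–Schwarz inequality gives $|\Delta(\chi,P)|\le2^{1-n}(2/\sqrt\pi)\sqrt{\lambda_1\sigma^3}$. Finally, $2/\sqrt\pi<1.13$. □

### A.3. Lemma 2

Let $\mathcal C_M$ be the set of vectors of $M$ nonnegative integers with sum $n$. A *character* is a function $\boldsymbol c\mapsto\prod_lz_l^{c_l}$ with all $|z_l|=1$. The next proof uses the classical argument that threshold functions have integer weights of controlled size (Muroga, Toda, and Takasu, 1961).

**LEMMA 2.** *Let $\Psi$ be a linear functional on the functions from $\mathcal C_M$ to $\mathbb C$, with $|\Psi|\le\beta$ on every character. If $f(\boldsymbol c)=m(\boldsymbol c\cdot\boldsymbol\xi/n)$ for a monotone $m$ and some $\boldsymbol\xi\in\mathbb R^M$, then*

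$$|\Psi(f)|\le9\beta M\log(n+1)\max|f|.$$

**Proof.** We may assume that $m$ is nondecreasing. Then $f-\min f$ is a nonnegative combination, with total weight at most $2\max|f|$, of indicators of sets $H=\{\boldsymbol c:\boldsymbol c\cdot\boldsymbol\xi>v\}$. We can choose each $v$ to differ from every $\boldsymbol c\cdot\boldsymbol\xi$. The constant $1$ is a character, so it suffices to show that $|\Psi(1_H)|\le4\beta M\log(n+1)$.

Consider the polyhedron of vectors $\boldsymbol\zeta$ with $\boldsymbol c\cdot\boldsymbol\zeta\ge1$ for $\boldsymbol c\in H$ and $\boldsymbol c\cdot\boldsymbol\zeta\le-1$ for $\boldsymbol c\notin H$. It contains a positive multiple of $\boldsymbol\xi-(v/n)\mathbf 1$. It has a vertex, because $\mathcal C_M$ spans $\mathbb R^M$. The vertex solves a nonsingular system whose rows are count vectors and whose right side consists of signs.

Multiply the vertex by the absolute determinant of this system. By Cramer's rule, the result is an integer point $\boldsymbol\zeta$ of the polyhedron. By Hadamard's inequality, $|\zeta_l|\le(n+1)^M$ for every $l$.

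Thus $\boldsymbol c\cdot\boldsymbol\zeta$ is an integer in $[-V,V]$, where $V=n(n+1)^M$, and it is positive exactly on $H$. Expand the indicator of $\{1,\dots,V\}$ in its Fourier series modulo $2V+1$. The constant coefficient is at most $1/2$. For $1\le|j|\le V$, the $j$th coefficient has modulus at most

$$\frac{1}{(2V+1)\,|\sin(\pi j/(2V+1))|}\le\frac1{2|j|}.$$

Substituting $\boldsymbol c\cdot\boldsymbol\zeta$ writes $1_H$ as a combination of characters with total absolute weight at most $2+\log V\le4M\log(n+1)$. □

### A.4. Proofs of Theorem 2 and Corollary 1

Lemmas 1 and 2 handle distributions with few atoms, and we reach all others by extrapolation. The device is that of the higher-order jackknife (see Jiao and Han, 2020). Polynomial dependence on the reciprocal of a support size is also used by Zhandry (2012), and quadratically spaced extrapolation nodes by Low, Kliuchnikov, and Wiebe (2019).

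**Step 1: Empirical distributions.** By (3), $\Delta$ vanishes on constants, so we may take $m_0=0$. Let $\hat P_M$ be the empirical distribution of $M$ independent draws $\xi_1,\dots,\xi_M$ from $P$. Under $\hat P_M$, each $X_a$ is determined by the vector that counts how often each atom occurs, with $x_j$ counted $a_j$ times. Formula (3) thus defines a linear functional on functions of this vector. Lemma 1 bounds it on characters by $2^{1-n}\sigma(\hat P_M)$. Lemma 2 gives

$$|\Delta(m,\hat P_M)|\le C2^{-n}M\log(n+1)\,\sigma(\hat P_M)\Big(\max_l|\xi_l-\mu|+J\Big).$$

We have $\mathbb E[\sigma^2(\hat P_M)]\le\sigma^2$ and $\mathbb E[\max_l|\xi_l-\mu|^4]\le M\kappa^4$. Hence

$$|\mathbb E[\Delta(m,\hat P_M)]|\le C2^{-n}M^{5/4}\log(n+1)\,\sigma(\kappa+J).\tag{5}$$

**Step 2: A polynomial in $1/M$.** Replace $\mu$ in (3) by an independent draw $x_0$. This writes $\Delta(m,P)$ as the integral of a fixed function against $P^{n+1}$. The function grows at most quadratically.

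For $\hat P_M$, group the $M^{n+1}$ tuples of indices by their pattern of ties. A pattern with $j$ distinct indices has weight $M(M-1)\cdots(M-j+1)/M^{n+1}$, and its expectation does not depend on $M$. The weight is a polynomial of degree at most $n$ in $1/M$. Its value at zero is one if $j=n+1$ and zero otherwise. So there is a polynomial $q$ of degree at most $n$ with

$$q(1/M)=\mathbb E[\Delta(m,\hat P_M)]\ \text{ for all }M\ge1,\qquad q(0)=\Delta(m,P).$$

**Step 3: Stable extrapolation.** Put $N=n+1$, $M_N=1$, and $M_j=\lceil M_{j+1}(j+1)^2/j^2\rceil$ for $1\le j<N$. Then

$$(j+1)^2M_{j+1}\le j^2M_j\le(j+1)^2M_{j+1}+j^2.$$

Hence $j^2M_j$ is nonincreasing in $j$ and is at most $N^3$. Lagrange's formula gives $q(0)=\sum_jw_jq(1/M_j)$, where $w_j=\prod_{l\ne j}(1-M_l/M_j)^{-1}$. For $l<j$ we have $M_l/M_j\ge j^2/l^2>1$, and for $l>j$ we have $M_l/M_j\le j^2/l^2<1$. Therefore

$$|w_j|\le\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(N!)^2}{(N-j)!\,(N+j)!}\le2.$$

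Also, $\sum_jM_j^{5/4}\le Cn^{15/4}$ and $\log(n+1)\le Cn^{1/4}$. Theorem 2 now follows from (5). □

For Corollary 1, condition on all units other than $i$ and use (1). A 1-Lipschitz function $m$ is the difference of the nondecreasing 1-Lipschitz functions $(y+m(y))/2$ and $(y-m(y))/2$. Theorem 2 applies to each with $J=0$. □

### A.5. Lemma 3

The absolute weights in (2) have an exponentially large sum. The next lemma shows that they cancel in every sample.

**LEMMA 3.** *For every half-line $H$ and every sample,*

$$|D(1_H)|\le Cn^{3/2}\log(n+1)\max_j|x_j|.$$

**Proof.** Let $\Psi(f)$ be (2) with $f(\boldsymbol c)$ in place of $m(\boldsymbol c\cdot\boldsymbol x/n)$. By Lemma 2 with $M=n$, it suffices to bound $\Psi$ on characters by $C\sqrt n\max_j|x_j|$.

Put $y_j=x_j-X$. Since $\sum_jy_j=0$,

$$\binom nk^{-1}(\bar x_{\rm out}-\bar x_{\rm in})=\frac{n}{k(n-k)\binom nk}\sum_{j:\,c_j=0}y_j=\int_0^1s^{k-1}(1-s)^{n-k-1}ds\sum_{j:\,c_j=0}y_j.$$

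Define $F_s(w)=-(1-s)/2+s(w+w^2+\cdots)$, and let $[u^n]$ denote the coefficient of $u^n$. For the character with values $z_1,\dots,z_n$, we obtain

$$\Psi=-\frac12\sum_jy_j\int_0^1[u^n]\prod_{l\ne j}F_s(uz_l)\,\frac{ds}s.\tag{6}$$

For $s\in(0,1)$, set $\rho=\sqrt{(1-s)/(1+s)}$. Summing the geometric series gives

$$F_s(\rho\zeta)=\frac{(1+s)\rho}{2}\cdot\frac{\zeta-\rho}{1-\rho\zeta}.$$

The last fraction has modulus one when $|\zeta|=1$. So the power series $\prod_{l\ne j}(\zeta z_l-\rho)/(1-\rho\zeta z_l)$ has modulus one on the unit circle, and its constant term has modulus $\rho^{n-1}$. By Parseval's identity, its $n$th coefficient has modulus at most $(1-\rho^{2(n-1)})^{1/2}\le\min\{1,\sqrt{2ns}\}$. Each integral in (6) is therefore bounded by

$$\int_0^1\left(\frac{1+s}2\right)^{n-1}\sqrt{\frac{1+s}{1-s}}\ \min\{1,\sqrt{2ns}\}\,\frac{ds}s.$$

The range $s\le1/2$ contributes at most $C\sqrt n\,(3/4)^n$. The rest contributes at most $C\int_0^\infty e^{-(n-1)v/2}v^{-1/2}dv$. Both are at most $Cn^{-1/2}$, and $\sum_j|y_j|\le2n\max_j|x_j|$. □

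### A.6. Proof of Theorem 3

**Moments.** The variable $x_j'-\mu$ is a linear combination of the centered observations, with squared coefficients summing to at most $b/n$. Its fourth moment given $P$ is at most $3\kappa^4(b/n)^2$. Hence $\mathbb E_\pi[(x_j')^4]\le Cb^2$. Let

$$Y=\max\{|\mu|,|x_1'|,\dots,|x_b'|\},\qquad\beta^4=\mathbb E_\pi[Y^4].$$

Then $\beta^2\le Cb^{3/2}$. Every resampled mean, including $X$, lies in $[-Y,Y]$.

**Bias.** Given $P$ and the remainder, the $x_j'$ are independent draws from a common distribution $P'$. By exchangeability of the original observations, the conditional covariance of $m(X)$ and $X$ has expectation $(b\ell/n)\operatorname{cov}_P(m(X),X)$ given $P$. Apply Theorem 2 to $P'$ with sample size $b$. Since $n/(b\ell)\le2$, identity (1) gives

$$\sup_{m\in\mathcal M}|\mathbb E_\pi[\hat r_p(m)]-\bar r_\pi(m)|\le Cb^42^{-b}\big(\mathbb E_\pi[(x_1')^4]\big)^{1/2}\le Cb^52^{-b}.$$

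**Fluctuations.** Both $\hat r_p$ and $L_p$ are linear combinations of sample averages. The terms $X^2$, $\mu^2$, and $s^2/n$ have bounded second moments, so they contribute at most $Cp^{-1/2}$. The remaining terms are $m(X)^2$, $Xm(X)$, $\mu m(X)$, and $D^*(m)$.

For $m\in\mathcal M$ and $v>0$, the sets $H_v^+=\{m>v\}$ and $H_v^-=\{m<-v\}$ are half-lines, possibly empty, that do not meet $[-v,v]$. Moreover,

$$m=\int_0^\infty(1_{H_v^+}-1_{H_v^-})\,dv,\qquad m^2=\int_0^\infty2v\,(1_{H_v^+}+1_{H_v^-})\,dv.$$

Let $G(H)$ be any one of $2v1_H(X)$, $X1_H(X)$, $\mu1_H(X)$, and $D^*(1_H)$. It suffices to bound $\int_0^\infty e(v)\,dv$, where

$$e(v)=\mathbb E_\pi\Big[\sup_H\Big|\frac1p\sum_iG_i(H)-\mathbb E_\pi[G(H)]\Big|\Big]$$

and $H$ ranges over the half-lines that do not meet $[-v,v]$.

By Lemma 3, $|G(H)|\le\Gamma Y1\{Y>v\}$ with $\Gamma=Cb^{3/2}\log(b+1)$. The vector $(G_i(H))_{i\le p}$ depends on $H$ only through which of at most $p4^b\le4p^2$ points it contains. It thus takes at most $Cp^2$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums (see Boucheron, Lugosi, and Massart, 2013) give

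$$e(v)\le C\Gamma\sqrt{\frac{\log p}p}\,\big(\mathbb E_\pi[Y^21\{Y>v\}]\big)^{1/2}\le C\Gamma\sqrt{\frac{\log p}p}\,\min\{\beta,\beta^2/v\}.$$

We also have $e(v)\le2\Gamma\,\mathbb E_\pi[Y1\{Y>v\}]\le2\Gamma\beta^4/v^3$. Use the first bound for $v\le\beta p^{1/4}$ and the second beyond that point. Then

$$\int_0^\infty e(v)\,dv\le C\Gamma\beta^2(\log p)^{3/2}p^{-1/2}.$$

Since $p\ge4^{b-1}$, we have $(\log p)^{3/2}p^{-1/2}\le Cb^{3/2}2^{-b}$. The integral is therefore at most $Cb^{9/2}\log(b+1)2^{-b}\le Cb^52^{-b}$. This proves the first claim.

The other two claims follow because the excess risk of $\hat m$ is at most $2\sup_m|\hat r_p-\bar r_\pi|+1/p$, and its excess loss is at most $2\sup_m|\hat r_p-L_p|+1/p$. □

### A.7. Lemma 4

Write $\lambda=\lambda_1$ and $t=1/(1+\lambda_2)$. The parameter space $\Theta$ is $[0,1]\times[0,\infty]$ for the elastic net and $\{1\}\times[0,\infty]$ for the lasso.

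Consider three types of units, with weights $w$, $1$, and $1$. Their distributions are $N(0,n)$, a point mass at $1$, and a point mass at a large constant $T$. Let $Z$ be standard normal and put $h(\lambda)=\mathbb E[(|Z|-\lambda)_+^2]$. The weighted risk is

$$r_w(t,\lambda)=wt^2h(\lambda)+\big(1-t(1-\lambda)_+\big)^2+\big(T-t(T-\lambda)_+\big)^2.$$

The function $h$ decreases strictly from $1$ to $0$, and $0\le h''\le2$.

**LEMMA 4.** *There are absolute constants $W,T,K>0$ and $\gamma\in(0,1]$, and disjoint nonempty compact sets $\mathcal A,\mathcal B\subset\Theta\cap\{\lambda\le K\}$, with the following properties.*

(a) *For $w\in[0,W]$, we have $r_w\ge\min_\Theta r_w+\gamma$ outside $\mathcal A\cup\mathcal B$.*

(b) *For each of the functions $-t\lambda$, $t^2h(\lambda)$, and $t^2\Pr(\sqrt s\,|Z|>\lambda)$ with $s\in[1,2]$, the minimum on $\mathcal A$ exceeds the maximum on $\mathcal B$ by at least $\gamma$.*

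(c) *The continuous function $d(w)=\min_{\mathcal A}r_w-\min_{\mathcal B}r_w$ satisfies $d(0)\le-1$ and $d(W)\ge2$.*

**Proof.** Choose $\bar\lambda>1$ with $h(\bar\lambda)\le h(1)/8$. Set

$$W=\frac{8(3+\bar\lambda^2)}{h(1)},\qquad K=\sqrt{W+1},\qquad\varepsilon=\frac1{16(W+2)}.$$

For $T\ge2K$, define the subsets of $\Theta$

$$\mathcal A=\{t\ge1-K/T,\ \lambda\le1-\varepsilon\},\qquad\mathcal B=\{t\ge1-K/T,\ 1+\varepsilon\le\lambda\le K\}.$$

When $t=1$, the gaps in (b) are positive, uniformly in $s$. Neither $K$ nor $\varepsilon$ depends on $T$. Hence (b) holds for $T$ large enough and some $\gamma\le\varepsilon/4$.

For (a), suppose that $r_w(t,\lambda)<\min r_w+\gamma$. Since $r_w(1,0)=w$, the last term of $r_w$ is at most $K^2$. This forces $\lambda\le K$ and $t\ge1-K/T\ge1/2$.

For this $t$, the function $r_w(t,\cdot)+2t(\cdot-1)_+$ is continuously differentiable on $[0,2]$, with second derivative at most $2W+4$ almost everywhere. If $|\lambda-1|\le\varepsilon$, it follows that

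$$r_w(t,\lambda+2\varepsilon)+r_w(t,\lambda-2\varepsilon)-2r_w(t,\lambda)\le8(W+2)\varepsilon^2-2t\varepsilon\le-\varepsilon/2.$$

One of the two neighbors would then improve the risk by at least $\varepsilon/4\ge\gamma$, a contradiction. This proves (a).

For (c), note that $r_0(1,0)=0$, while $r_0\ge1$ on $\mathcal B$. On $\mathcal A$ we have $r_W\ge Wh(1)/4$, while $r_W(1,\bar\lambda)\le Wh(1)/4-2$. By (a), the minimum of $r_W$ is attained in $\mathcal B$, so $d(W)\ge2$. □

### A.8. Proof of Theorem 4

The populations below have total weight between $2$ and $W+3$. Their weighted averages of $\mu^4$ and $\kappa^4/n^2$ are bounded by absolute constants. Normalizing the weights and rescaling the data by an absolute constant puts them in $Q_n$. Both families are invariant under rescaling, so regrets change only by a bounded factor.

We use a two-point argument. Suppose that two populations have risks $f+g$ and $f-g$, where $f$ has global minimizers $\theta_A$ and $\theta_B$. Compare any $\theta\in\Theta$ with $\theta_A$ in one population and with $\theta_B$ in the other. This shows that the two excess risks of $\theta$ sum to at least $|g(\theta_A)-g(\theta_B)|$. If the two distributions of the data are within total variation $1/2$, every method therefore has regret at least

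$$\tfrac14\,|g(\theta_A)-g(\theta_B)|\tag{7}$$

in one of the populations.

**Part (ii).** By Lemma 4, there is a $w^*\in(0,W)$ with $d(w^*)=0$, and $r_{w^*}$ has global minimizers in both $\mathcal A$ and $\mathcal B$. Use the weights $w^*\pm\delta$ with $\delta=c_0p^{-1/2}$, so that $g=\delta t^2h(\lambda)$.

The probabilities of the three types are bounded away from zero and differ by at most $C\delta$ between the populations. The Kullback–Leibler divergence between the two samples is thus at most $Cp\delta^2$, even if the types are revealed. For small $c_0$, Pinsker's inequality bounds the total variation by $1/2$. By Lemma 4(b), the quantity in (7) is at least $\gamma\delta/4$.

**Part (i).** We add a fourth type of unit, with weight $\eta=c_0n^{-4}$. Let $j=\lfloor(n-1)/2\rfloor$. The observations of such a unit are $2K(n\xi-j-\frac12)$, where $\xi$ is Bernoulli with a unit-specific success probability $u$. The observations are bounded by $2Kn$ in absolute value, and $|X|\ge K$.

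Let $u=(1+\cos\phi)/2$, where $\phi=l\pi/(n+1)$. In the first population, $l$ is uniform on the even integers in $\{0,\dots,2n+1\}$. In the second, it is uniform on the odd integers in that set. The expectations of $\cos k\phi$ agree for $k\le n$ and differ by $2$ for $k=n+1$. So the first $n$ moments of $u$ agree, and the next moments differ by $4^{-n}$. In particular, the two populations generate the same distribution of the data.

Let $\psi_+$ and $\psi_-$ be the two risk functions of the new type. They are continuous and lie between $0$ and $16K^2n^2$. Choose $c_0$ so that $16K^2n^2\eta<\gamma$, and put

$$f_w=r_w+\eta(\psi_++\psi_-)/2,\qquad g=\eta(\psi_+-\psi_-)/2.$$

By Lemma 4(a), all minimizers of $f_w$ lie in $\mathcal A\cup\mathcal B$. By Lemma 4(c) and continuity, there is a $w\in(0,W)$ for which both sets contain one.

On $\mathcal A\cup\mathcal B$, the new units have $m(X)=tX-t\lambda\operatorname{sign}(X)$. The expectations of $m(X)^2$, $\mu^2$, and $\mu X$ involve only the first $n$ moments of $u$. Hence

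$$g=\eta\,t\lambda\,(\mathbb E_+-\mathbb E_-)[\mu\operatorname{sign}(X)].$$

Given $u$, we have

$$\mathbb E[\operatorname{sign}(X)\mid u]=1-2\sum_{k\le j}\binom nku^k(1-u)^{n-k}.$$

The coefficient of $u^n$ in this polynomial is $\pm2\binom{n-1}j$, and $\mu$ is affine in $u$ with slope $2Kn$. Therefore

$$\big|(\mathbb E_+-\mathbb E_-)[\mu\operatorname{sign}(X)]\big|=4Kn\binom{n-1}j4^{-n}\ge2K\,2^{-n}.$$

By Lemma 4(b), the quantity in (7) is at least $K\gamma\eta2^{-n}/2$. □

### A.9. Proof of Proposition 1

Use the three types in Section A.7, normalized as in Section A.8, with $w=w^*(1-\gamma/(4n))$. Lemma 4(b) and the bound $0\le t^2h\le1$ give

$$-(w^*-w)\le d(w)\le-\gamma(w^*-w).$$

Together with Lemma 4(a), this shows that every point outside $\mathcal A$ has excess risk at least $c_0/n$.

The derivative of $\mathbb E[(\sqrt s\,|Z|-\lambda)_+^2]$ in $s$ is $\Pr(\sqrt s\,|Z|>\lambda)$. The weighted risk based on $n-1$ observations is therefore

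$$\tilde r_w=r_w+wt^2\int_1^{n/(n-1)}\Pr(\sqrt s\,|Z|>\lambda)\,ds.$$

By Lemma 4(b),

$$\min_{\mathcal A}\tilde r_w-\min_{\mathcal B}\tilde r_w\ge-\frac{w^*\gamma}{4n}+\frac{w\gamma}{n-1}>0.$$

The summands of the CV criterion are continuous on the compact set $\Theta$ and have an integrable envelope. The criterion thus converges uniformly to a positive multiple of $\tilde r_w$ plus a constant. Its minimizer lies outside $\mathcal A$ with probability tending to one. □

### A.10. Proof of Theorem 5

The construction uses the parity form of secret sharing (compare Shamir, 1979).

**Construction.** Let $N=n^2$. We generate a unit's distribution under $\pi_\pm$ in four steps.

1. Draw a fair sign $\theta$. Given $\theta$, draw independent signs $\epsilon_1,\dots,\epsilon_N$ with mean $\theta/\sqrt n$.
2. For each $n$-element set $S\subset\{1,\dots,N\}$, draw a sign $g_S$ with conditional mean $\pm(\theta-\mathbb E[\theta\mid\epsilon_S])/2$, where $\epsilon_S=(\epsilon_l)_{l\in S}$. These draws are conditionally independent.
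3. Independently for each $S$, draw signs $(h_{S,l})_{l\in S}$, called shares, uniformly subject to $\prod_{l\in S}h_{S,l}=g_S$. The *label* of $l$ is $(l,\epsilon_l,(h_{S,l})_{S\ni l})$.
4. Number the finitely many possible labels, and let $\tau_l$ be the number of the label of $l$. For a small $\eta>0$, let $P$ be uniform on the $N$ values $\sqrt n\,\epsilon_l+\eta(n+1)^{\tau_l}$.

If $\eta$ is small enough, $nX$ determines the sum of the sampled signs. What remains determines the multiset of sampled labels, by expansion in base $n+1$. The posterior mean of $\mu$ given a unit's observations is symmetric in them, so it is a function $m_\pm(X)$.

For small $\eta$, the observations are bounded by $\sqrt n+1$. Up to an error that vanishes with $\eta$, the difference $\mu-\theta$ is an average of $n^2$ conditionally independent centered variables bounded by $2\sqrt n$. Thus $\mathbb E[\mu^4]\le C$ and $\mathbb E[\kappa^4]\le Cn^2$. Rescaling by an absolute constant puts both laws in $Q_n$.

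**The data have the same distribution.** Condition on the sampled indices, and let $I$ be the set that they form. For $S\ne I$, at least one share of $g_S$ is unobserved. The observed shares of $g_S$ are then independent fair signs, independent of all other observed quantities. If $|I|=n$, then $\mathbb E[g_I\mid\epsilon_I]=0$, so the shares of $g_I$ are also independent fair signs given $\epsilon_I$. The distribution of the observed labels is therefore the same under $\pi_+$ and $\pi_-$.

**The posterior means differ.** Let $g(X)$ be the product of the shares of $g_I$ when $|I|=n$, and zero otherwise. Given $I$ with $|I|=n$, the expectation of $g_I\sqrt n\,\epsilon_l$ is zero for $l\in I$. For $l\notin I$ it is $\pm V/2$, where $V=\mathbb E[\operatorname{var}(\theta\mid\epsilon_I)]$.

Let $f_1$ and $f_{-1}$ be the probability mass functions of $\epsilon_I$ given $\theta=1$ and $\theta=-1$. By the Cauchy–Schwarz inequality,

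$$V=\sum\frac{2f_1f_{-1}}{f_1+f_{-1}}\ge\Big(\sum\sqrt{f_1f_{-1}}\Big)^2=\Big(1-\frac1n\Big)^n\ge\frac14.$$

Also, $\Pr(|I|=n)\ge1-\binom n2/N\ge1/2$. As $\eta\to0$,

$$\mathbb E_+[g(X)\mu]-\mathbb E_-[g(X)\mu]\ \to\ \Pr(|I|=n)\Big(1-\frac1n\Big)V\ \ge\ \frac1{16}.$$

Fix $\eta$ so that the left side is at least $1/20$. That side equals $\mathbb E[g(X)(m_+(X)-m_-(X))]$, and $|g|\le1$. Hence $\mathbb E[(m_+(X)-m_-(X))^2]\ge1/400$.

Units are independent, so $m_\pm(X_i)$ is also the posterior mean of $\mu_i$ given all the data. The excess risk of $\hat\mu_i$ under $\pi_\pm$ is thus $\mathbb E[(\hat\mu_i-m_\pm(X_i))^2]$, computed under a common distribution. The two excess risks sum to at least $\frac12\mathbb E[(m_+(X)-m_-(X))^2]\ge1/800$. Averaging over $i$ and rescaling completes the proof. □

## REFERENCES

Abadie, A. & M. Kasy (2019) Choosing among regularized estimators in empirical economics: The risk of machine learning. *Review of Economics and Statistics* 101(5), 743–762.

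Boucheron, S., G. Lugosi & P. Massart (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Chen, J., N. Deb & N. Ignatiadis (2026) Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chen, Y. & L. Lei (2025) Compound estimation for binomials. arXiv:2512.25042.

Efron, B. (2004) The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association* 99(467), 619–632.

Fathi, M., L. Goldstein, G. Reinert & A. Saumard (2022) Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Annals of Statistics* 50(5), 2737–2766.

Grover, L. K. (1996) A fast quantum mechanical algorithm for database search. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, pp. 212–219.

Ignatiadis, N., S. Saha, D. L. Sun & O. Muralidharan (2023) Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association* 118(542), 987–999.

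Jiao, J. & Y. Han (2020) Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory* 66(7), 4392–4418.

Li, X. & C. Yang (2026) Recalibrating many questions with few labels: Minimax rates and identification limits. arXiv:2610.18488.

Low, G. H., V. Kliuchnikov & N. Wiebe (2019) Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

Muroga, S., I. Toda & S. Takasu (1961) Theory of majority decision elements. *Journal of the Franklin Institute* 271(5), 376–418.

Robbins, H. (1956) An empirical Bayes approach to statistics. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, pp. 157–163.

Shamir, A. (1979) How to share a secret. *Communications of the ACM* 22(11), 612–613.

Skibinsky, M. (1968) Minimax estimation of a random probability whose first $N$ moments are known. *Annals of Mathematical Statistics* 39(2), 492–501.

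Stein, C. M. (1981) Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9(6), 1135–1151.

Szegedy, M. (2004) Quantum speed-up of Markov chain based algorithms. In *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science*, pp. 32–41.

Vives-i-Bastida, J. (2023) Stretching the net: Multidimensional regularization. *Econometric Theory* 39, 189–218.

Zhandry, M. (2012) How to construct quantum random functions. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science*, pp. 679–687.
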